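# Minimax estimation of discriminant coefficients in large and critical dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotic minimax risk, with its exact constant, for a linear combination of the discriminant function coefficients of two normal populations. Let $m$ be the pooled degrees of freedom and $p$ the dimension, and let $c=p/m$ have a limit in $(0,1]$. The common covariance matrix is unknown, with eigenvalues in a known interval $[1/M,1]$, where $M$ stays away from one and $M\le m^{1/5}$. For $p\le m$, the minimax mean squared error relative to the classical variance is asymptotic to
$$\frac{1-c^{\Lambda}}{1-c},\qquad \Lambda=\frac{(2M-1)\log (m/M)}{4K\big(1/(2M-1)\big)},$$
where $K$ is the complete elliptic integral of the first kind. At $p=m$ the value is $\Lambda$. A second formula covers $p>m$ with $M(c-1)\to0$. It follows that the bias-corrected plug-in estimator is asymptotically minimax if and only if $(1-c)M\log m\to\infty$.

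AMS Classification: 62H30, 62C20, 62H12, 41A20

## 1 Introduction

Data sets with nearly as many variables as observations are now common. Procedures which invert a sample covariance matrix lose accuracy on such data. Distribution theory measures the loss for a given procedure, but it does not say how much of it another procedure could avoid.

In discriminant analysis the question concerns the coefficient vector $a=\Sigma^{-1}(\mu_1-\mu_2)$, whose entries and contrasts describe the roles of the variables. Bodnar, Mazur, Ngailo and Parolya (2017) derived a stochastic representation of the plug-in estimator of $\theta=l^Ta$ and a central limit theorem for it. After bias correction, its variance is the classical one multiplied by $1/(1-c)$. This factor is the same for every $\Sigma$, and it diverges as $c$ approaches one.

Existing optimality results concern other regimes. Koltchinskii (2021) and Chang and Kuchibhotla (2026) treat smooth functionals when the dimension is of smaller order than the sample size. Cai and Zhang (2019) give minimax rates for sparse discriminant vectors. Without sparsity, Kong and Valiant (2018) replace the inverse covariance matrix by a polynomial and estimate its terms without bias; see also Robins et al. (2008) and Chen, Liu and Mukherjee (2024).

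The closest work is Lu (2026). For a linear functional of a regression vector, with fixed spectral bounds and $\liminf p/n>1$, it shows that the minimax error has order $n^{-\alpha}$. The exponent is a ratio of elliptic integrals, obtained from an extremal problem in a slit disc. That result holds up to constants and excludes $p/n\to1$.

The present paper gives the exact risk throughout the transition. For fixed $M$, Theorem 4 covers every sequence with $\lim c\in(0,1]$, including those which approach one from either side at any speed. It also allows the smallest eigenvalue to vanish at a polynomial rate. The factor $1/(1-c)$ cannot be lowered until $m-p$ is of order $m/(M\log m)$, and from there on we determine exactly how far it can be lowered.

Polynomial estimators and the slit disc are taken from the works above, and our exponent $\omega$ is Lu's $1-\alpha$. The constants come from two further tools. One is a variance bound which is uniform over all spectra. The other is an exact identity between the derivatives of the mean of an invariant statistic. One rational function of Zolotarev makes both of them sharp.

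Section 2 contains the finite-sample results. The lower bound is proved in Section 3.1, Zolotarev's function is studied in Section 3.2, and the minimax risk is obtained in Section 3.3. Section 3.4 returns to the plug-in estimator.

## 2 Finite-sample properties of estimators of the coefficients

Consider independent samples of sizes $n_1$ and $n_2$ from $\mathcal N_p(\mu_1,\Sigma)$ and $\mathcal N_p(\mu_2,\Sigma)$, with $p\ge2$ and $\Sigma$ positive definite. Put
$$m=n_1+n_2-2,\quad c=\frac pm,\quad \lambda=\frac1{n_1}+\frac1{n_2},\quad \delta=\mu_1-\mu_2,\quad \Delta^2=\delta^T\Sigma^{-1}\delta .$$
A Helmert transformation maps the data one-to-one to independent vectors. These are the overall mean, the difference of the sample means $D\sim\mathcal N_p(\delta,\lambda\Sigma)$, and residuals $z_1,\dots,z_m\sim\mathcal N_p(0,\Sigma)$. The pooled covariance matrix is $S_{pl}=m^{-1}\sum z_iz_i^T$.

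For a given $l\ne0$, let
$$\theta=l^T\Sigma^{-1}\delta,\qquad V=\theta^2+l^T\Sigma^{-1}l\,(\Delta^2+\lambda m).$$
In fixed dimension, $V/m$ is the efficient asymptotic variance. The *risk* of an estimator $T$ is defined as $m\,\mathbb E(T-\theta)^2/V$.

**Lemma 1.** *If $f=m-p\ge4$, then $\tilde\theta=\frac{f-1}{m}\,l^TS_{pl}^{-1}D$ is unbiased and*
$$\operatorname{Var}\tilde\theta=\frac{(f+1)\theta^2+(f-1)\,l^T\Sigma^{-1}l\,\{\Delta^2+\lambda(m-1)\}}{f(f-3)} .$$
*In particular, its risk is $(1+O(1/f))/(1-c)$, uniformly in the parameters.*

*Proof.* By Corollary 1 of Bodnar et al. (2017), $\tilde\theta$ has the law of
$$\frac{f-1}{\chi}\Big(\theta+\{\lambda(1+\chi'/\chi'')\,l^T\Sigma^{-1}l\}^{1/2}z_0\Big).$$
Here $z_0\sim\mathcal N(0,1)$, $\chi\sim\chi^2_{f+1}$ and $\chi''\sim\chi^2_{f+2}$, while $\chi'$ is $\chi^2_{p-1}$ with non-centrality $(\Delta^2-\theta^2/l^T\Sigma^{-1}l)/\lambda$. The four variables are independent. Taking the first two moments gives the result. ∎

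We write $(x)_k=x(x-1)\cdots(x-k+1)$. For two perfect matchings of $2k$ points, $\operatorname{cyc}(\mathcal M,\mathcal M')$ is the number of cycles in their union. Wick's formula for $\mathbb E(\chi^2_x)^k$ gives
$$\sum_{\mathcal M'}x^{\operatorname{cyc}(\mathcal M,\mathcal M')}=x(x+2)\cdots(x+2k-2).\tag{1}$$

### 2.1 Variance of polynomial estimators

For a real polynomial $q(y)=\sum_{k=0}^Lq_ky^k$, the symmetric matrix
$$\hat Q=\sum_{k=0}^L\frac{q_k}{(m)_k}\sum_{i_1,\dots,i_k\text{ distinct}}(I-z_{i_1}z_{i_1}^T)\cdots(I-z_{i_k}z_{i_k}^T)$$
is unbiased for $q(I-\Sigma)$. For any real power series $q$, define a seminorm by
$$\|q\|_*^2=\sup_{1\le\tau_1<\tau_2<\cdots}\ \sum_{k\ge1}c^{k-1}q_{\tau_k}^2 ,$$
where the $\tau_k$ are integers.

**Theorem 1.** *Let $\Sigma\preceq I$ and $L^4\le m\wedge p$. There is an absolute constant $C$ such that, for all $u,v\in\mathbb R^p$,*
$$\operatorname{Var}(u^T\hat Qv)\le\Big(1+\frac{CL^4}{m\wedge p}\Big)\frac{\|q\|_*^2}{m}\,V_{uv},\qquad V_{uv}=u^T\Sigma^{-1}u\;v^T\Sigma^{-1}v+(u^T\Sigma^{-1}v)^2 .$$

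*Proof.* We may take $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ and $u,v\ne0$. Put $\tilde u=\Sigma^{-1/2}u$ and $\tilde v=\Sigma^{-1/2}v$, and write
$$I-z_iz_i^T=(I-\Sigma)-\Sigma^{1/2}\Xi_i\Sigma^{1/2}.$$
The $\Xi_i$ are independent and centred, with $\mathbb E\,\Xi_{\alpha\beta}\Xi_{\alpha'\beta'}=1_{\{\alpha=\alpha',\beta=\beta'\}}+1_{\{\alpha=\beta',\beta=\alpha'\}}$.

Expanding the products gives $u^T(\hat Q-\mathbb E\hat Q)v=\sum_{k=1}^L(-1)^kU_k$, where the terms
$$U_k=\frac1{(m)_k}\sum_{i_1,\dots,i_k\text{ distinct}}\ \sum_{\alpha_0,\dots,\alpha_k}\tilde u_{\alpha_0}\tilde v_{\alpha_k}\,t(\alpha)\prod_{j=1}^k(\Xi_{i_j})_{\alpha_{j-1}\alpha_j}$$
are uncorrelated and
$$t(\alpha)=\sum_{j_0,\dots,j_k\ge0}q_{k+j_0+\dots+j_k}\prod_{i=0}^k\sigma_{\alpha_i}(1-\sigma_{\alpha_i})^{j_i}.$$
Thus $t(\alpha)=\mathbb E\,q_{k+J_0+\dots+J_k}$ for independent geometric variables $J_i\ge0$ with parameters $\sigma_{\alpha_i}$. In particular, $t$ is symmetric in its arguments, and
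$$c^{k-1}t(\alpha)^2\le c^{k-1}\max_{j\ge k}q_j^2\le\|q\|_*^2.\tag{2}$$

Give the $j$th factor $\Xi$ the two slots $2j-1$ and $2j$. Then $(m)_k\mathbb EU_k^2$ is a sum over the $2^kk!$ permutations $\pi$ of the slots which preserve this pairing. The term of $\pi$ is obtained by identifying the indices of two copies of the inner sum according to $\pi$.

The identity and the reversal together contribute
$$\sum_\alpha\tfrac12(\tilde u_{\alpha_0}\tilde v_{\alpha_k}+\tilde u_{\alpha_k}\tilde v_{\alpha_0})^2\,t(\alpha)^2 .$$
The weights on the two end indices add up to $V_{uv}$. Draw the end indices in proportion to these weights, and draw an independent infinite sequence of uniform inner indices. Attach geometric variables $J,J'$ to the former and $J_1,J_2,\dots$ to the latter. By Jensen's inequality, the contribution is at most $V_{uv}p^{k-1}\mathbb Eq_{\tau_k}^2$, where
$$\tau_k=k+J+J'+J_1+\dots+J_{k-1}.$$
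This sequence is strictly increasing, so $\sum_kc^{k-1}\mathbb Eq_{\tau_k}^2\le\|q\|_*^2$.

For the other permutations, let $\mathcal V$ consist of the pairs $\{2j,2j+1\}$, $1\le j<k$. The graph $\mathcal V\cup\pi\mathcal V$ consists of $\ell(\pi)\le k-2$ cycles and two paths, which may be single points. By (2) and the Cauchy–Schwarz inequality, the term of $\pi$ is at most $c^{1-k}\|q\|_*^2V_{uv}\,p^{\ell(\pi)}$ in absolute value.

Complete $\mathcal V$ to a perfect matching $\bar{\mathcal V}$ by adding $\{1,2k\}$. Then $\operatorname{cyc}(\bar{\mathcal V},\pi\bar{\mathcal V})\ge\ell(\pi)+1$. The map $\pi\mapsto\pi\bar{\mathcal V}$ is $2k$-to-one, because the stabilizer of $\bar{\mathcal V}$ is dihedral. Hence (1) bounds the sum of $p^{\ell(\pi)}$ over the other permutations by
$$2kp^{k-2}+\frac{2k}p\Big\{\prod_{j=0}^{k-1}(p+2j)-p^k\Big\}=O(k^3p^{k-2}).$$
It remains to use $m^k/(m)_k\le1+k^2/m$ and to sum over $k\le L$. ∎

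From now on $M>1$ and $r=1-1/M$. Put $e(q)=\sup_{0\le y\le r}|1-(1-y)q(y)|$.

**Corollary 1.** *If $M^{-1}I\preceq\Sigma\preceq I$ and $L^4\le m\wedge p$, then the risk of $l^T\hat QD$ is at most*
$$\Big(1+\frac{CL^4}{m\wedge p}\Big)\max\Big(1,\frac{p+1}m\Big)\|q\|_*^2+(1+e(q))^2+m\,e(q)^2 .$$

*Proof.* The squared bias is at most $e(q)^2\,l^T\Sigma^{-1}l\,\Delta^2$. With the coordinate vectors $e_j$, the variance equals
$$\operatorname{Var}(l^T\hat Q\delta)+\lambda\sum_{j=1}^p\operatorname{Var}(l^T\hat Q\Sigma^{1/2}e_j)+\lambda|\Sigma^{1/2}q(I-\Sigma)l|^2 .$$
Apply Theorem 1 to the first two terms. In the second, the factors $V_{uv}$ add up to $(p+1)\,l^T\Sigma^{-1}l$. The third term is at most $\lambda(1+e(q))^2\,l^T\Sigma^{-1}l$. ∎

### 2.2 An information inequality for invariant statistics

Let $X_1,\dots,X_{m'}$ be independent $\mathcal N(0,\Gamma)$ vectors in the orthogonal sum $F\oplus\mathbb R^N$, where $F=F_0\oplus F_1$. Let $e_1,\dots,e_N$ be the standard basis of the last summand. A statistic is called *invariant* if it is unchanged when one orthogonal map fixing $F_0$ pointwise is applied to all observations.

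For a bounded invariant statistic $T$, put $g(\Gamma)=\mathbb E_\Gamma T$. Let $\partial_{u,w}$ be the derivative with respect to $\Gamma$ in the direction $uw^T+wu^T$. At a point $\Gamma=\Gamma_F\oplus I_N$, define bilinear forms on $F$ by
$$\psi_1(u,w)=\partial_{u,w}g,\qquad\psi_k(u,w)=\partial_{u,e_1}\partial_{e_1,e_2}\cdots\partial_{e_{k-1},w}\,g .$$
By invariance, $e_1,\dots,e_{k-1}$ may be replaced by any distinct basis vectors. Reversing their order shows that $\psi_k$ is symmetric. We identify $\psi_k$ with its matrix and write $\langle H,\psi_k\rangle=\operatorname{tr}(H\psi_k)$.

**Theorem 2.** *At $\Gamma=\Gamma_F\oplus I_N$ the following statements hold.*

*(a) For $u\in F_0$, $w\in F_1$ and $1\le k\le N$,*
$$\psi_k(u,w)=\psi_{k+1}(u,(\Gamma-I)w).$$

*(b) For symmetric matrices $H_1,\dots,H_{N+1}$ on $F$,*
$$\Big(\sum_k\langle H_k,\psi_k\rangle\Big)^2\le2\operatorname{Var}(T)\sum_k\frac{\prod_{j=0}^{k-1}(m'+2j)}{(N)_{k-1}}\operatorname{tr}\{(H_k\Gamma_F^{-1})^2\}.$$

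*Proof.* (a) Invariance under the rotations generated by $we_k^T-e_kw^T$ gives, at every positive definite $\Gamma'$,
$$(\partial_{w,\Gamma'e_k}\,g)(\Gamma')=(\partial_{e_k,\Gamma'w}\,g)(\Gamma').$$
Apply $\partial_{u,e_1}\cdots\partial_{e_{k-1},e_k}$ to this identity and set $\Gamma'=\Gamma$. All $k$ direction matrices annihilate $w$. All but the last annihilate $e_k$, and the last sends $e_k$ to $e_{k-1}$ (to $u$ if $k=1$). Leibniz's rule therefore gives
$$\psi_{k+1}(u,w)+\psi_k(u,w)=\psi_{k+1}(u,\Gamma w).$$

(b) We follow the method of Bhattacharyya (1946). Put $\zeta_i(u)=u^T\Gamma^{-1}X_i$. On the joint normal density, $\partial_{u,w}$ acts as $\sum_i(u\cdot\nabla_i)(w\cdot\nabla_i)$. Consequently $(N)_{k-1}\langle H_k,\psi_k\rangle=\mathbb E(TS_k)$, where
$$S_k=\sum_{u,w}(u^TH_kw)\sum_{\alpha}\sum_{i_1,\dots,i_k}:\!\zeta_{i_1}(u)\zeta_{i_1}(e_{\alpha_1})\,\zeta_{i_2}(e_{\alpha_1})\cdots\zeta_{i_k}(e_{\alpha_{k-1}})\zeta_{i_k}(w)\!:\,.$$
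Colons denote the Wick product. The vectors $u,w$ run over an orthonormal basis of $F$, the $\alpha_j$ are distinct, and the $i_j$ are unrestricted. The $S_k$ lie in different Wiener chaoses, so they are centred and uncorrelated.

By Wick's formula, $\mathbb ES_k^2$ is a sum over bijections $\pi$ between two copies of the $2k$ factors. Since the $\alpha_j$ are distinct, $\pi$ contributes only if it preserves the pair of end factors and permutes the pairs which share an $\alpha_j$. It then contributes
$$(N)_{k-1}\operatorname{tr}\{(H_k\Gamma_F^{-1})^2\}\,(m')^{\operatorname{cyc}(\mathcal M,\pi\mathcal M)},$$
where $\mathcal M$ pairs the factors which share an $i_j$. Among these bijections, only the identity and the reversal fix $\mathcal M$. So $\pi\mapsto\pi\mathcal M$ is two-to-one. Now use (1), and apply the Cauchy–Schwarz inequality to $T-\mathbb ET$ and $\sum_kS_k/(N)_{k-1}$. ∎

### 2.3 Rational approximation of the inverse

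In this subsection $c$ may be any positive number. Let
$$s(y)=\frac{\sqrt c-y}{\sqrt c+y},\qquad\xi=s(1).$$
Given distinct *nodes* $y_1,\dots,y_d\in(0,1\wedge c)$, put $s_j=s(y_j)$ and
$$Z(s)=\prod_{j=1}^d\frac{s_j-s}{s_j+s},\qquad q(y)=\frac{1-Z(s(y))/Z(\xi)}{1-y},\qquad\nu_j=\frac1{(c-y_j)Z(\xi)Z'(s_j)s'(y_j)}.\tag{3}$$

**Lemma 2.** *The Taylor coefficients of $q$ satisfy $c^kq_k=\sum_j\nu_jy_j^k$. Moreover,*
$$G:=\sum_{k\ge0}c^kq_k^2=\sum_j\frac{\nu_j}{1-y_j}=\begin{cases}\dfrac{Z(\xi)^{-2}-1}{c-1},&c\ne1,\\[2mm] \sum_j1/s_j,&c=1.\end{cases}$$

*Proof.* We have $s(c/y)=-s(y)$ and $Z(-s)=1/Z(s)$. The rational function $q$ vanishes at infinity, and its only poles are simple ones at the points $c/y_j$. Computing the residues gives
$$q(y)=\sum_j\frac{\nu_j}{1-y_jy/c},$$
which proves the first claim. Therefore $G=\sum_j\nu_jq(y_j)=\sum_j\nu_j/(1-y_j)=q(c)$. Evaluating (3) at $y=c$, as a limit if $c=1$, finishes the proof. ∎

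## 3 Minimax risk under large-dimensional asymptotics

Let $R$ be the infimum, over all estimators, of the maximal risk on
$$\Theta=\{(\mu_1,\mu_2,\Sigma):\ \mu_1-\mu_2\in\mathcal D,\ \ M^{-1}I\preceq\Sigma\preceq I\}.$$
A change of coordinates reduces the constraint $M^{-1}\Sigma_0\preceq\Sigma\preceq\Sigma_0$, for any known positive definite $\Sigma_0$, to this one.

All limits are taken as $m\to\infty$, and $p$, $l$, $M$ and $\mathcal D$ may depend on $m$. We assume:

- **(A1)** $c\to c_0\in(0,1]$.
- **(A2)** $M_0\le M\le m^{1/5}$ for a constant $M_0>1$.
- **(A3)** $\mathcal D\subseteq\mathbb R^p$ contains a Euclidean ball of radius $\varrho\sqrt{\lambda m}$, for a constant $\varrho>0$.

The centre $\delta_0$ of the ball is arbitrary, so both bounded and diverging Mahalanobis distances are covered. The ratio $n_1/n_2$ is unrestricted. Throughout, $L=\lceil M\log^2m\rceil$, so that $L^4=o(m)$.

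### 3.1 The lower bound

**Theorem 3.** *Assume (A1)–(A3). For each $m$, take $d\le L$ nodes in $(0,r\wedge c)$, with $\nu_j$ and $G$ as in Section 2.3. If*
$$W:=\sum_j\frac{|\nu_j|}{y_j(r-y_j)}=o\big(\sqrt{m(1+cG)}\big),\tag{4}$$
*then $R\ge(1-o(1))(1+cG)$.*

*Proof.* Fix $b>0$ and put
$$G_+=1+cG,\qquad\tau=1-r/2,\qquad\eta=b\tau\sqrt{2/(mG_+)}.$$
Then $\eta=O(m^{-1/2})$ and $\eta W\to0$. All error terms below are uniform in $t\in[-1,1]$ and do not depend on the estimator.

*Step 1: a curve of covariance matrices.* Add a zeroth coordinate to $\mathbb R^p$, and set
$$u=(0,l),\qquad v=(-\sqrt{\lambda m\tau},\,\delta_0).$$
Let $F_0$ be a three-dimensional subspace containing $u$, $v$ and the zeroth axis. Let $F_1\perp F_0$ be an orthogonal sum of $d$ copies of $F_0$, so that $N=p+1-3(d+1)$. Let $H$ be $uv^T+vu^T$ scaled to have unit Frobenius norm.

On $F_0$ define the positive definite matrices
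$$B_j=\{c\eta(2|\nu_j|I+t\nu_jH)\}^{1/2},$$
and stack them into a map $B:F_0\to F_1$. With $Y=\operatorname{diag}(y_j)\otimes I_3$, put
$$\Gamma(t)=\begin{pmatrix}\tau I-t\eta H&B^T\\B&I-Y\end{pmatrix}\oplus I_N .$$

The matrices $\sum B_j^2$, $\sum B_j^2/y_j$, $\sum B_j^2/(r-y_j)$ and $\sum B_j^2/(1-y_j)$ have norm at most $3c\eta W=o(1)$. The lower right blocks of $I-\Gamma_F$ and $\Gamma_F-M^{-1}I$ are positive definite, and both Schur complements equal $(r/2)I+o(1)$. Hence $M^{-1}I\preceq\Gamma(t)\preceq I$ for large $m$.

By Lemma 2, the $F_0$-block of $\Gamma(t)^{-1}$ is the inverse of
$$C(t)=\tau I-t\eta H-\sum_j\frac{B_j^2}{1-y_j}=C(0)-t\eta G_+H=\tau I+o(1).$$
Put $\theta(t)=u^TC(t)^{-1}v$ and $V_*=\tau^{-2}\{|u|^2|v|^2+(u^Tv)^2\}$. Since $u^THv=\tau\sqrt{V_*/2}$, the resolvent identity gives
$$\theta(t)-\theta(t')=(1+o(1))(t-t')\,b\sqrt{G_+V_*/m}.\tag{5}$$

*Step 2: simulating the two samples.* Let $\Gamma=O\Gamma(t)O^T$, where $O$ is orthogonal and fixes $F_0$ pointwise. Under $\mathcal N(0,\Gamma)$, let $\gamma$ be the variance of the zeroth coordinate. Let $h$ and $\Sigma$ be the coefficient vector and the residual covariance matrix in the regression of the other coordinates on it. Then $\gamma=\tau+O(m^{-1/2})$, $|h|=o(1)$, and
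$$(x_0,x)^T\Gamma^{-1}(x_0',x')=x_0x_0'/\gamma+(x-x_0h)^T\Sigma^{-1}(x'-x_0'h).\tag{6}$$
In particular $\Sigma^{-1}$ is a principal submatrix of $\Gamma^{-1}$, so $M^{-1}I\preceq\Sigma\preceq I$.

Choose the means so that $\delta=\delta_0+\sqrt{\lambda m\tau}\,h$ and $n_1\mu_1+n_2\mu_2=0$. This parameter belongs to $\Theta$ for large $m$. By (6), it has $\theta=\theta(t)$ and $V=(1+o(1))V_*$.

Take $m'=m+\lceil m^{2/3}\rceil$ observations from $\mathcal N(0,\Gamma)$. Condition on their zeroth coordinates, and let $\Upsilon$ be the sum of squares of these. An orthogonal transformation of the observations yields a vector $\hat h\sim\mathcal N_p(h,\Sigma/\Upsilon)$ and $m'-1$ vectors with law $\mathcal N_p(0,\Sigma)$, all independent.

By Chebyshev's inequality, $\Upsilon\ge\tau m$ with probability $1-o(1)$. On this event, adding a multiple of one of the centred vectors to $\hat h$ produces $\tilde h\sim\mathcal N_p(h,\Sigma/(\tau m))$. Then $\delta_0+\sqrt{\lambda m\tau}\,\tilde h$ has the law of $D$. Another $m+1$ centred vectors supply the residuals and the overall mean.

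Let an estimator have maximal risk $R'$ on $\Theta$. Apply it to the simulated samples, and use the value $\theta(0)$ if $\Upsilon<\tau m$. Project the result onto the interval $\theta([-1,1])$, and average over the group of the matrices $O$. By convexity and (5), we obtain a bounded invariant statistic $T$ with
$$\mathcal E^2:=\sup_t\mathbb E_{\Gamma(t)}(T-\theta(t))^2\le\{(1+o(1))R'+o(G_+)\}\,V_*/m.\tag{7}$$

*Step 3: the derivative of the mean.* Dots denote derivatives in $t$. With $x$ running over an orthonormal basis of $F_0$,
$$\frac d{dt}g(\Gamma(t))=-\frac\eta2\langle H,\psi_1\rangle+\sum_x\psi_1(x,\dot Bx).$$
For $w\in F_1$ we have $(\Gamma-I)w=B^Tw-Yw$. Applying Theorem 2(a) $L$ times gives
$$\psi_1(x,w)=\sum_{k=0}^{L-1}(-1)^k\psi_{k+2}(x,B^TY^kw)+(-1)^L\psi_{L+1}(x,Y^Lw).$$
Since $B_j\dot B_j=c\eta\nu_jH/2$, Lemma 2 shows that $B^TY^k\dot B=\eta c^{k+1}q_kH/2$. Hence
$$\frac d{dt}g(\Gamma(t))=\frac\eta2\Big\{-\langle H,\psi_1\rangle+\sum_{k=0}^{L-1}(-1)^kc^{k+1}q_k\langle H,\psi_{k+2}\rangle\Big\}+(-1)^L\sum_x\psi_{L+1}(x,Y^L\dot Bx).$$

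We apply Theorem 2(b) to the two terms separately. Because $d\le L=o(m^{1/3})$, uniformly in $k\le L+1$,
$$\frac{\prod_{j=0}^{k-1}(m'+2j)}{(N)_{k-1}}=(1+o(1))\,m\,c^{1-k}.$$
Also $\operatorname{tr}\{(H\Gamma_F^{-1})^2\}=\tau^{-2}+o(1)$. So the square of the first term is at most
$$(1+o(1))\frac{m\eta^2}{2\tau^2}\Big(1+\sum_{k\ge0}c^{k+1}q_k^2\Big)\operatorname{Var}T=(b^2+o(1))\operatorname{Var}T .$$

For the second term, use $y_j^2/c\le r$, $\|\Gamma_F^{-1}\|\le M$ and $\operatorname{tr}(\dot B^T\dot B)\le c\eta\sum|\nu_j|=o(1)$. Its square is $O(mM^2r^L)\operatorname{Var}T$. This is $o(1)\operatorname{Var}T$, because $r^L\le e^{-\log^2m}$.

*Step 4: conclusion.* We have shown that $|dg(\Gamma(t))/dt|\le(b+o(1))\mathcal E$. As in Hodges and Lehmann (1951), we integrate this inequality. The bias at each of $t=\pm1$ is at most $\mathcal E$, so
$$\theta(1)-\theta(-1)\le2(1+b+o(1))\,\mathcal E .$$
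Together with (5) and (7), this gives $R'\ge\{b^2/(1+b)^2-o(1)\}G_+$. Since $b$ is arbitrary, the theorem follows. ∎

### 3.2 Choice of the nodes

The complete elliptic integrals of modulus $\rho\in(0,1)$ are
$$K(\rho)=\int_0^\rho\frac{ds}{\sqrt{(\rho^2-s^2)(1-s^2)}},\qquad K'(\rho)=\int_\rho^1\frac{ds}{\sqrt{(s^2-\rho^2)(1-s^2)}} .$$
Both are at least $\pi/2$, and $K'(\rho)=\log(1/\rho)+O(1)$.

We use the following theorem of Zolotarev (see Wachspress, 1966, and Todd, 1984). *For every $\rho\in(0,1)$ and $d\ge1$ there are points $\rho<s_1<\dots<s_d<1$ such that the product $Z$ in (3) takes the values $\pm\varepsilon$, where $\varepsilon=\max_{[\rho,1]}|Z|$, alternately at $d+1$ points of $[\rho,1]$, including both endpoints.*

Define
$$A(M)=\frac{2M-1}{4K(1/(2M-1))},\qquad\Lambda=A(M)\log\frac mM .$$
Under (A2), $\Lambda\asymp M\log m$. When $M|c-1|\to0$, put $\rho=s(r)$ and
$$\omega=\frac1{K(\rho)}\int_0^\xi\frac{ds}{\sqrt{(\rho^2-s^2)(1-s^2)}},\qquad G^*=\frac{(m/M)^\omega-1}{c-1},$$
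with $G^*=\Lambda$ if $c=1$. In this regime $\rho\sim1/(2M-1)$ and $\xi=(1+o(1))(c-1)/4=o(\rho)$. Therefore $K(\rho)\asymp1$ and
$$\omega=(1+o(1))A(M)(c-1)\to0.\tag{8}$$
In the next lemma $c$ is again a free parameter.

**Lemma 3.** *Assume (A2) and $M|c-1|\to0$. Take the nodes $y_j\in(0,r)$ which correspond to Zolotarev's points with*
$$d=\Big\lceil\frac{K'(\rho)}{2\pi K(\rho)}\log\frac mM\Big\rceil=O(\log(2M)\log m).$$

*(a) For these nodes, $G\sim G^*\to\infty$, $\ m\,e(q)^2=o(G^*)$ and $\sum|\nu_j|=O(m)$.*

*(b) If the two outermost nodes are removed, then still $G\sim G^*$, and (4) holds.*

*Proof.* For large $m$ we have $r<c$, so Lemma 2 applies. Put $x=\log(m/M)$. By (8), $G^*\asymp M\int_0^xe^{\omega t}dt$. Since $x\to\infty$ and $\omega\to0$,
$$G^*/M\to\infty,\qquad e^{-\omega x}G^*/M\to\infty.\tag{9}$$

For some $\beta>0$,
$$Z'(s)^2(\rho^2-s^2)(1-s^2)=\beta^2(Z^2-\varepsilon^2)(1-\varepsilon^2Z^2).\tag{10}$$
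Indeed, after multiplication by $\prod(s+s_j)^4$, both sides are nonzero polynomials of degree at most $4d$. Since $Z(-s)=1/Z(s)$, both vanish at $\pm\rho$ and $\pm1$, and both vanish doubly at the $d-1$ interior alternation points and their negatives. They are therefore proportional. Evaluation at zero shows that the factor is positive and that
$$\sum_j1/s_j=\beta(1-\varepsilon^2)/(2\rho).\tag{11}$$

The function $Z$ decreases from $1/\varepsilon$ to $\varepsilon$ on $[-\rho,\rho]$, and it is monotone between consecutive alternation points. Separating variables in (10) on $[0,\rho]$ and on $[\rho,1]$ gives
$$\beta K(\rho)=\int_\varepsilon^1\frac{dz}{\sqrt{(z^2-\varepsilon^2)(1-\varepsilon^2z^2)}},\qquad\beta K'(\rho)=2dK(\varepsilon^2).$$
The integral lies between $\log(1/\varepsilon)$ and $K'(\varepsilon)$. Also $1-\varepsilon^4\le\pi/(2K(\varepsilon^2))\le1$. So $\beta K(\rho)$, $\log(1/\varepsilon)$ and $\pi dK(\rho)/K'(\rho)$ differ by bounded amounts. Our choice of $d$ yields
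$$\beta K(\rho)=x/2+O(1),\qquad\varepsilon\asymp\sqrt{M/m}.\tag{12}$$

Separating variables between $0$ and $\xi$ gives
$$\int_{Z(\xi)}^1\frac{dz}{z\sqrt{(1-\varepsilon^2z^{-2})(1-\varepsilon^2z^2)}}=\beta K(\rho)\,\omega .$$
The square root is at most one, so $|\log Z(\xi)|=o(\log m)$. It follows that the square root is $1+O(m^{-1/2})$ on the range of integration. Hence
$$Z(\xi)^{-2}=\exp\{\omega(x+O(1))\}.\tag{13}$$
For $c\ne1$, Lemma 2, (8) and (13) give $G-G^*=O(Me^{\omega x})$, which is $o(G^*)$ by (9). For $c=1$, the same conclusion follows from (11) and (12). Next,
$$m\,e(q)^2=m\varepsilon^2Z(\xi)^{-2}\asymp Me^{\omega x}=o(G^*).$$

Since $|s'|\asymp1$ on $[0,2]$, we have
$$y_j\asymp1-s_j,\qquad r-y_j\asymp s_j-\rho,\qquad c-y_j\asymp s_j+\xi\asymp s_j .$$
By (10), $|Z'(s_j)|\ge\beta\varepsilon/s_j$. Thus
$$|\nu_j|=O\big(1/(\beta\varepsilon Z(\xi))\big),$$
and $\sum|\nu_j|\le m^{1/2+o(1)}$. This proves (a).

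Removing $s_1$ and $s_d$ changes $\log Z(\xi)$ by $O(|\xi|/\rho)=O(|\omega|)$, and it changes $\sum1/s_j$ by $O(M)$. So (13) and $G\sim G^*$ remain true. Each remaining $|\nu_j|$ is multiplied by
$$(1+o(1))\frac{s_j-s_1}{s_j+s_1}\cdot\frac{s_d-s_j}{s_d+s_j}\le(1+o(1))\frac{(s_j-\rho)(1-s_j)}{s_j}.$$
By (11), (12), (13) and (9),
$$W=O\Big(\frac{\sum_j1/s_j}{\beta\varepsilon Z(\xi)}\Big)=O\big(\sqrt{mMe^{\omega x}}\big)=o\big(\sqrt{mG^*}\big).$$
This proves (b). ∎

### 3.3 The exact minimax risk

**Theorem 4.** *Assume (A1)–(A3).*

*(a) If $(c-1)\Lambda$ is bounded above, and in particular if $p\le m$, then*
$$R\sim\frac{1-c^\Lambda}{1-c}.$$

*(b) If $M|c-1|\to0$, then*
$$R\sim\frac{(m/M)^\omega-1}{c-1}.$$

*At $c=1$ both expressions are read as $\Lambda$.*

*Proof.* By passing to subsequences, we may assume that $(c-1)\Lambda$ has a limit in $[-\infty,\infty]$, and that either $c\ge1$ for all $m$ or $c<1$ for all $m$. If the limit is finite, then $M|c-1|\to0$. When both hypotheses hold, (8) gives $\omega\log(m/M)=(1+o(1))\Lambda\log c$, so the two formulas are equivalent.

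*Lower bound.* If $M|c-1|\to0$, Theorem 3 and Lemma 3(b) give $R\ge(1-o(1))G^*$. It remains to prove $R\ge(1-o(1))/(1-c)$ when $(1-c)\Lambda\to\infty$.

If $c_0=1$, replace $M$ by
$$M'=\min\Big\{M,\ \max\Big(M_0,\frac1{(1-c)\sqrt{\log m}}\Big)\Big\}.$$
This can only decrease $R$. Since $M'(1-c)\to0$ and $(1-c)M'\log m\to\infty$, the bound just proved gives the claim.

If $c_0<1$, take $d$ fixed nodes in $(0,(1-1/M_0)\wedge c_0)$. Then $W=O(1)$. Every factor of $Z(\xi)$ is at least $(1+|\xi|)/(1-|\xi|)=c^{-1/2}$. Hence $1+cG\ge(1-c^{d+1})/(1-c)$. Apply Theorem 3 and let $d\to\infty$.

*Upper bound.* If $(1-c)\Lambda\to\infty$, then $m-p\to\infty$, and Lemma 1 shows that $\tilde\theta$ attains the bound.

In the other cases $M|c-1|\to0$. Take the function $q$ of Lemma 3(a), constructed with $c\vee1$ in place of $c$. By Lemmas 2 and 3, $|q_k|=O(mr^k)$. Truncating $q$ at degree $L$ therefore changes $e(q)$ by $o(1/m)$, and it does not increase $\|q\|_*$. We use the estimator $l^T\hat QD$ built from the truncated series.

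If $c\ge1$, then $c^{k-1}\le c^{\tau_k}$ for every increasing sequence $\tau_k\ge1$, so $\|q\|_*^2\le G\sim G^*$. By Corollary 1 and Lemma 3(a), the risk is at most $(1+o(1))G^*$.

Finally, let $c<1$ with $(1-c)\Lambda$ bounded. Then $(1-c^\Lambda)/(1-c)\asymp\Lambda$. The function $q$ was constructed with parameter one, so $G=\sum1/s_j\sim\Lambda$, and the risk is at most $(1+o(1))\|q\|_*^2+o(\Lambda)$. Put $J=\lceil G\rceil$ and $q^0(y)=1+y+\dots+y^{J-1}$. Then
$$\|q^0\|_*^2\le\frac{1-c^J}{1-c}\sim\frac{1-c^\Lambda}{1-c}.$$
Since $c<1$, Parseval's identity gives
$$\|q-q^0\|_*^2\le\sum_k(q_k-q_k^0)^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{|Z(-i\tan(\phi/2))-e^{iJ\phi}|^2}{|1-e^{i\phi}|^2}\,d\phi .$$
The value of $Z$ in the integrand has modulus one. For $|\phi|\le1$ its argument is
$$2\sum_j\arctan\frac{\tan(\phi/2)}{s_j}=G\phi+O(GM^2|\phi|^3).$$
The integrand is therefore $O(\min\{1+G^2M^4\phi^4,\ \phi^{-2}\})$. Splitting the range at $|\phi|=(GM^2)^{-1/3}$ bounds the integral by $O((GM^2)^{1/3})$. This is $o(\Lambda)$, because $\Lambda/M\to\infty$. The triangle inequality for $\|\cdot\|_*$ completes the proof. ∎

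In the proof of Theorem 3, the matrix $\Sigma^{-1}-I$ has rank at most $3(d+1)$. Theorem 4 therefore stays the same if $\Sigma-I$ is known to have rank at most $C\log(2M)\log m$, for a sufficiently large constant $C$.

### 3.4 Performance of the plug-in estimator

**Corollary 2.** *Assume (A1)–(A3) and $p\le m-4$. The ratio of $R$ to the maximal risk of $\tilde\theta$ is $1-c^\Lambda+o(1)$. Hence $\tilde\theta$ is asymptotically minimax if and only if $(1-c)M\log m\to\infty$.*

*Proof.* Along subsequences with $m-p\to\infty$, combine Lemma 1 with Theorem 4(a). Along subsequences with $m-p$ bounded, the risk of $\tilde\theta$ is of order $m$, while $R\sim\Lambda=o(m)$ and $c^\Lambda\to1$. The last claim follows from $\Lambda\asymp M\log m$. ∎

If $m-p\sim xm/\Lambda$ for a fixed $x>0$, the limiting efficiency of the plug-in estimator is $1-e^{-x}$. At $p=m$, the optimal estimator is asymptotically as accurate as the plug-in estimator would be with $m/\Lambda$ further observations. For orientation, $A(2)\approx0.46$, $A(10)\approx3.02$, and $A(M)\sim M/\pi$ as $M\to\infty$.

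The restriction $M\le m^{1/5}$ comes from the error terms in the proofs, and we do not claim that it is sharp. The constant is not determined here when $M(c-1)$ stays above a positive number. The optimal estimator uses the spectral bounds and is a U-statistic of growing degree, whose fast computation we have not studied.
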